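# A Short Proof of the Lipschitzness Generalization Bound for Deep Neural Networks Trained by Adam and AdamW Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lashkari and Gheibi bounded the generalization error of a network trained by Adam or AdamW in terms of the Lipschitz constant of the loss, its maximum value, and an unspecified constant $c\in(0,1)$. We prove both bounds using only Hoeffding's inequality and the fact that the optimizer takes short steps. Neither stability nor convexity is needed.

For Adam we obtain $c=\epsilon/\sqrt{8K}$, where $K$ is the number of trained parameters and $\epsilon$ is the constant in the denominator of the update. A separate example shows that this order is the best possible, even for a linear model with a convex loss. In particular, the value $c=\epsilon$ suggested by the original argument is not valid in general.

## 1. Introduction

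Adam [2] and its variant AdamW [3] are standard tools for training deep neural networks (DNNs), so it is useful to know how the choice of loss function affects the models they produce. The main theorem of Lashkari and Gheibi [1, Subsection 5.1] addresses this question. It bounds the generalization error of Adam, with high probability, by an increasing function of the Lipschitz constant and the maximum value of the loss. A companion theorem covers AdamW.

The argument in [1] compares pairs of training runs. It bounds the length of an update, argues that the update is non-expansive, and solves a growth recursion twice, once for uniform stability and once for a bounded difference condition. The resulting constants are inserted into a theorem of Akbari *et al.* [6]. Non-expansiveness is inferred from an approximate equality of two update directions, so that step is not rigorous.

This paper has three parts. First, we prove the Adam bound from the length of an update alone: the output lies in a ball that is fixed before the data are drawn, and all models in that ball generalize simultaneously. The complete proof is Subsection 4.1 together with Appendix A.1. Second, we obtain the AdamW bound from the same lemma. Third, we determine how large the constant $c$ can be. Our $c$ is independent of the loss, the distribution, the sample size, the confidence level, the learning rate, the batch size and the number of iterations, but it depends on the size of the network. Section 5 shows that every correct version of the Adam bound has this dependence. That section plays no role in the proofs of the bounds.

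## 2. Related Work

Uniform stability was introduced by Bousquet and Elisseeff [4] and applied to stochastic gradient descent in [5, 6]. The bounds of [1] belong to this line of work and are restated, without a new proof, in [7]. Nguyen *et al.* [8] study the stability of adaptive methods for smooth losses. We neither use nor assert the intermediate stability estimates of [1]. We share with [1] only the bound on the length of an update, which we prove again.

A second approach controls generalization through the distance from initialization. The closest result to our Lemma 1 is a lemma of Long and Sedghi [9] on Lipschitz-parameterized classes. It gives the same rate, with an unspecified constant and for sufficiently large samples, through Rademacher complexity and the entropy integral. Our lemma is a direct use of the classical chaining method of Kolmogorov and Dudley [10], and we claim no novelty for the method. Starting the chain at the center of the ball gives the exact coefficient of the maximum loss required in [1], for every sample size. Fu and Zheng [11] also exploit bounded updates, by information-theoretic means.

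Our lower bound adapts known ideas. The use of exponentially many well-separated directions is due to Feldman [12]. Convex problems on which gradient descent overfits were built in [13], and later constructions [14, 15, 16] record the sample in the iterate and steer toward a direction determined by it. Reddi *et al.* [17] observed that rare large gradients can drive Adam the wrong way. Karimireddy *et al.* [18] gave related examples for sign descent.

## 3. Preliminaries

We use the setting of [1]. A network $f^\theta:X\to Y$ has parameters in a bounded set $H\subset\mathbb R^K$, which contains every value that training can produce. The loss is $\ell:Y\times Y\to[0,L]$, and the training set $S$ consists of $N$ independent samples $(\mathrm x_i,\mathrm y_i)$ from one distribution. The norm $\|\cdot\|$ is Euclidean, and $\delta\in(0,1)$.

A partition $B_S$ divides $S$ into mini-batches of size $b$. A sequence $R$ of $T$ independent uniform indices selects one mini-batch per iteration. Training starts at a point $\theta_0$ chosen independently of $S$, which we regard as fixed, and returns $f_{B_S,R}=f^{\theta_T}$.

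**Definition 1 (Generalization Error).** For $\theta\in H$, put
$$E(\theta)=\mathbb E_{(\mathrm x,\mathrm y)}\,\ell(f^\theta(\mathrm x),\mathrm y)-\frac1N\sum_{i=1}^N\ell(f^\theta(\mathrm x_i),\mathrm y_i),$$
and write $E(f_{B_S,R})=E(\theta_T)$.

**Definition 2 (Lipschitzness).** The loss is $\gamma$-Lipschitz if $|\ell(\mathrm y_1,\mathrm y)-\ell(\mathrm y_2,\mathrm y)|\le\gamma\|\mathrm y_1-\mathrm y_2\|$ for all $\mathrm y_1,\mathrm y_2,\mathrm y\in Y$.

The proofs in [1] normalize the network so that the same constant applies to the parameters:
$$|\ell(f^\theta(\mathrm x),\mathrm y)-\ell(f^{\theta'}(\mathrm x),\mathrm y)|\le\gamma\|\theta-\theta'\|,\qquad \|\nabla_\theta\,\ell(f^\theta(\mathrm x),\mathrm y)\|\le\gamma. \tag{1}$$
There, the first inequality comes from a linear last layer with $\|\mathrm x\|\le1$, and the second is used to bound the first moment. We adopt (1) and assume nothing else about the architecture. If a network satisfies (1) only with $\Lambda\gamma$ in place of $\gamma$, for some $\Lambda\geq1$, our proofs apply with $c/\Lambda^2$ in place of $c$.

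The only result we quote is the following.

**Hoeffding's inequality [19].** Let $Z_1,\dots,Z_N$ be independent and identically distributed, with values in an interval of length $a$. For $s>0$,
$$\Pr\left[\mathbb EZ_1-\frac1N\sum_{i=1}^NZ_i>a\sqrt{\frac{s}{2N}}\right]\le e^{-s}. \tag{2}$$

## 4. Generalization Error Analysis

One lemma, which does not mention the optimizer, serves both theorems.

**Lemma 1 (Generalization on a ball).** *Fix $\theta^*\in H$ and $r>0$ independently of $S$. With probability at least $1-\delta$, every $\theta\in H$ with $\|\theta-\theta^*\|\le r$ satisfies*
$$E(\theta)\le 8\gamma r\sqrt{\frac{K\log(2/\delta)}{N}}+L\sqrt{\frac{\log(2/\delta)}{2N}}.$$

Appendix A.1 derives the lemma from (2) and a union bound.

### 4.1 Adam Optimizer

Let $g_t$ be the gradient at $\theta_{t-1}$ of the average loss on the $t$-th selected mini-batch. For decay rates $\beta_1,\beta_2\in(0,1)$, the bias-corrected moments are
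$$\widehat m_t=\sum_{s=1}^t\frac{(1-\beta_1)\beta_1^{t-s}}{1-\beta_1^t}\,g_s,\qquad \widehat v_t=\sum_{s=1}^t\frac{(1-\beta_2)\beta_2^{t-s}}{1-\beta_2^t}\,g_s^2. \tag{3}$$
With learning rate $\eta$ and a fixed $\epsilon\in(0,1)$, Adam sets
$$\theta_t=\theta_{t-1}-\eta\,\frac{\widehat m_t}{\sqrt{\widehat v_t}+\epsilon},$$
where all operations act coordinate by coordinate.

**Theorem 1.** *Let $\ell$ be $\gamma$-Lipschitz with maximum value $L$, and let $f_{B_S,R}$ be the output of $T$ iterations of Adam. Put $c=\epsilon/\sqrt{8K}\in(0,1)$. With probability at least $1-\delta$,*
$$E(f_{B_S,R})\le\frac{2\eta}{c}\left(4\Big(\frac{b\gamma}{N}\Big)^2\sqrt{T\log(2/\delta)}+\frac{bT\gamma^2}{N}\Big(1+\sqrt{2N\log(2/\delta)}\Big)\right)+L\sqrt{\frac{\log(2/\delta)}{2N}}. \tag{4}$$

In [1] the last logarithm is misprinted as $\log(2\delta)$. It appears as above in [7].

*Proof.* The weights in (3) are positive and sum to one, so $\|\widehat m_t\|\le\gamma$ by (1). Every denominator in the update is at least $\epsilon$. Hence
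$$\left\|\frac{\widehat m_t}{\sqrt{\widehat v_t}+\epsilon}\right\|\le\frac\gamma\epsilon, \tag{5}$$
and $\|\theta_T-\theta_0\|\le\eta T\gamma/\epsilon$ whatever the data are. Lemma 1 with $\theta^*=\theta_0$ gives, with probability at least $1-\delta$,
$$E(f_{B_S,R})\le\frac{8\eta T\gamma^2}{\epsilon}\sqrt{\frac{K\log(2/\delta)}{N}}+L\sqrt{\frac{\log(2/\delta)}{2N}}. \tag{6}$$
The first term equals $\frac{2\eta}{c}\cdot\frac{T\gamma^2}{N}\sqrt{2N\log(2/\delta)}$. Since $b\ge1$, inequality (4) follows. ∎

Inequality (6) is stronger than (4). It does not grow with the batch size, and it holds for all partitions and all sequences $R$ on a single event. It also yields (4) for every $0<c\le b\epsilon/\sqrt{8K}$, which includes $c=\epsilon$ when $b^2\ge8K$.

### 4.2 AdamW Optimizer

AdamW has a weight decay $\lambda>0$ and a fixed schedule $\alpha_t$ with $0<\alpha_t\lambda<1$. Its update is
$$\theta_t=(1-\alpha_t\lambda)\theta_{t-1}-\alpha_t\eta\,\frac{\widehat m_t}{\sqrt{\widehat v_t}+\epsilon}.$$
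Write $\|\theta\|_{\sup}=\sup_{\theta\in H}\|\theta\|$.

**Theorem 2.** *Let $\ell$ be $\gamma$-Lipschitz with maximum value $L$, and let $f_{B_S,R}$ be the output of $T$ iterations of AdamW. Put $c=\epsilon/\sqrt{32K}\in(0,1)$. With probability at least $1-\delta$,*
$$E(f_{B_S,R})\le\frac{2b}{N}\sum_{t=1}^T\alpha_t\Big(\frac{\eta\gamma^2}{c}+\gamma\lambda\|\theta\|_{\sup}\Big)\Big(\frac{4b}{N}\sqrt{T\log(2/\delta)}+T\sqrt{2N\log(2/\delta)}\Big)+L\sqrt{\frac{\log(2/\delta)}{2N}}. \tag{7}$$

*Proof.* Consider any two runs starting at $\theta_0$. In iteration $t$, weight decay does not increase their distance, and by (5) the remaining terms add at most $2\alpha_t\eta\gamma/\epsilon$ to it. Thus every output lies within $r=(2\eta\gamma/\epsilon)\sum_t\alpha_t$ of the output $\theta^*$ of one reference run, whose data and batches we fix in advance. Lemma 1 gives, with probability at least $1-\delta$,
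$$E(f_{B_S,R})\le\frac2N\sum_{t=1}^T\alpha_t\,\frac{\eta\gamma^2}{c}\sqrt{2N\log(2/\delta)}+L\sqrt{\frac{\log(2/\delta)}{2N}}.$$
Since $bT\ge1$, this implies (7). ∎

The principle used in [1] to compare loss functions follows at once.

**Corollary 1.** *Suppose two losses satisfy $\gamma_1\le\gamma_2$ and $L_1\le L_2$. For the same network and training settings, the bounds (4) and (7) for the first loss do not exceed those for the second.*

*Proof.* Both bounds increase with $\gamma$ and $L$, and $c$ does not depend on the loss. ∎

## 5. Optimality of the Constant

We now show that the dependence on $K$ in Theorem 1 is necessary. Take the linear model $f^\theta(\mathrm x)=\mathrm x\theta\in\mathbb R^K$ with the single input $\mathrm x=1$. Assume $\beta_1\le\beta_2$, which covers the values $0.9$ and $0.999$ used in [1].

**Lemma 2 (Overfitting with a convex loss).** *Let $\eta=\epsilon=1$. There is an integer $d=d(\beta_1,\beta_2)$ with the following property. Let $n\ge8$ be divisible by $4$, let $K\ge(96d+1)n$, and let $T$ be sufficiently large. Then there are a distribution and a convex loss satisfying (1), with $\gamma=8d\sqrt n$ and $L\le2\gamma^2T$, for which Adam with $N=n/2$ and $b=2$ has $E(f_{B_S,R})\ge nT$ with probability greater than $1/2$.*

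The construction is in Appendix A.2.

**Theorem 3.** *There is $C=C(\beta_1,\beta_2)$ such that the following holds for all sufficiently large $K$, every $\eta>0$ and every $\epsilon\in(0,1)$. If a constant $c>0$ makes (4) valid for the linear model above, for all distributions, all bounded convex Lipschitz losses and all $N,b,T,\delta$, then $c\le C\epsilon/\sqrt K$.*

*Proof.* Rescale the example of Lemma 2 by replacing its loss with $\epsilon\eta\,\ell(\theta/\eta,\mathrm y)$. The iterates of Adam with parameters $\eta,\epsilon$ are then $\eta$ times the original iterates. The quantities $E$ and $L$ are multiplied by $\epsilon\eta$, and $\gamma$ is multiplied by $\epsilon$.

Apply (4) with $\delta=1/2$. Its event meets the event of Lemma 2. After division by $\epsilon\eta$ we get
$$nT\le C_0\,d^2\,T\sqrt n\,\Big(\frac\epsilon c+1\Big)$$
for an absolute constant $C_0$. Choose the largest admissible $n$, so that $n\ge K/(200d)$ when $K$ is large. Then $\epsilon/c\ge\sqrt n/(C_0d^2)-1\ge\sqrt K/C$. ∎

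The theorem concerns the order of growth in $K$, and we have not tried to make $C$ small.

## 6. Conclusion

The generalization bounds of Lashkari and Gheibi follow from the length of an update and Hoeffding's inequality. The argument treats Adam and AdamW alike and applies to non-convex losses. For Adam, the constant $c$ cannot be independent of the network, and the proof gives its optimal order in the number of parameters.

## A. Appendix: Proofs of Lemmas

### A.1 Proof of Lemma 1

Let $D=\{\theta\in H:\|\theta-\theta^*\|\le r\}$ and $D_0=\{\theta^*\}$. For $j\ge1$, fix a maximal set $D_j\subseteq D$ whose points are more than $2^{-j}r$ apart. The balls of radius $2^{-j-1}r$ around these points are disjoint, so comparing volumes gives
$$|D_j|\le(2^{j+1}+1)^K\le5^{jK}.$$
For every $j\geq0$, each point of $D$ is within $2^{-j}r$ of $D_j$. Thus each $u\in D_j$ with $j\ge1$ can be assigned a parent $u'\in D_{j-1}$ with $\|u-u'\|\le2^{1-j}r$.

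Put $q=4K\log(2/\delta)$. By (1), the difference between the losses at $u$ and $u'$ takes values in an interval of length $4\gamma r2^{-j}$. By (2), the inequality
$$E(u)-E(u')\le4\gamma r\,2^{-j}\sqrt{\frac{jq}{2N}} \tag{8}$$
fails with probability at most $e^{-jq}$. Since $5^Ke^{-q}=(5\delta^4/16)^K\le\delta/3$, the probability that it fails for some $j$ and $u$ is at most $\sum_{j\ge1}(\delta/3)^j\le\delta/2$. Also by (2),
$$E(\theta^*)\le L\sqrt{\frac{\log(2/\delta)}{2N}} \tag{9}$$
fails with probability at most $\delta/2$.

Suppose that none of these inequalities fails. Jensen's inequality gives $\sum_{j\geq1}2^{-j}\sqrt j\le(\sum_{j\geq1}j2^{-j})^{1/2}=\sqrt2$. Adding (8) along the chain of parents from $u$ to $\theta^*$, we obtain
$$E(u)-E(\theta^*)\le4\gamma r\sqrt{\frac qN}=8\gamma r\sqrt{\frac{K\log(2/\delta)}{N}}$$
for every $u\in\bigcup_jD_j$. This union is dense in $D$, and $E$ is continuous by (1), so the estimate holds on all of $D$. Adding (9) finishes the proof. ∎

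### A.2 Proof of Lemma 2

This lemma is used only in Theorem 3. Put $\mu=(1-\beta_1)/5$ and $[n]=\{1,\dots,n\}$. Let $e_j$ denote a coordinate vector and $\mathbf 1$ the all-ones vector.

**Step 1: a block on which Adam drifts.** We claim that a large enough $d$ has the following property. Suppose that, on a block of $d$ coordinates, each of $g_1,\dots,g_t$ is either $0$ or of the form $2d\,e_j-\mathbf 1$, and that $g_t$ is of the latter form. Then iteration $t$ increases the sum of these coordinates by at least $2$.

Let $p_s$ and $q_s$ be the weights of $\widehat m_t$ and $\widehat v_t$ in (3). We have $p_s\le\beta_1^{t-s}\le\beta_2^{t-s}\le q_s/(1-\beta_2)$. Jensen's inequality gives $\widehat m_t^2\le\widehat v_t/(1-\beta_2)$, so no coordinate moves by more than $(1-\beta_2)^{-1/2}$.

Let $J=O(\log d)$ be the least positive integer with $4d^2\beta_2^J\le(1-\beta_1)/2$. In either average, the indices $s\le t-J$ have total weight at most $\beta_2^J$. Moreover, $p_t\ge1-\beta_1$. At least $d-J$ coordinates have received no positive gradient in the last $J$ iterations. On each of them,
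$$\widehat m_t\le-(1-\beta_1)+2d\beta_2^J\le-\frac{1-\beta_1}{2},\qquad \widehat v_t\le1+4d^2\beta_2^J\le2,$$
so the coordinate increases by at least $\mu$. The sum therefore increases by at least $(d-J)\mu-J(1-\beta_2)^{-1/2}$, which exceeds $2$ for large $d$. Fix such a $d$.

**Step 2: the loss.** There are sets $C_V\subset[3n]\times[32]$, indexed by $V\subseteq[n]$, such that
$$|C_V|=3n,\qquad |C_V\cap C_W|\le n\quad(V\ne W).$$
Indeed, take the graphs of independent uniformly random functions $[3n]\to[32]$. Two of them agree in at least $n$ places with probability at most $2^{3n}32^{-n}=4^{-n}$, and there are fewer than $4^n$ pairs.

Split $\theta$ into $w\in\mathbb R^n$, blocks $u^{(i)}\in\mathbb R^d$ indexed by $i\in[3n]\times[32]$, and unused coordinates. Let the label $y$ be uniform on $[n]$, and let $\theta_0=0$. For offsets $\xi_1=0$, $\xi_2,\dots,\xi_d\in[0,\frac1{2d}]$ and $\tau\in[\sqrt T,\sqrt T+1]$, define
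$$h(u)=2d\max_j(u_j-\xi_j)-\sum_ju_j,\qquad s_V(w)=\frac{\sum_{i\in V}(w_i-\mu)-\tau}{4nT},$$
$$\Phi_V(\theta,y)=s_V(w)+\big(1+\mathbb I[y\notin V]\big)\sum_{i\in C_V}h(u^{(i)}),$$
$$\ell(\theta,y)=\gamma^2T-w_y+\max\Big\{0,\ \max_V\Phi_V(\theta,y)\Big\}. \tag{10}$$
Note that $h(0)=0$, that $h(u)\ge\sum_ju_j-1$, and that $|s_V(w)|\le1$ when $\|w\|_\infty\le T$.

The function $h$ is convex and $2d$-Lipschitz. Hence $\ell$ is convex, with Lipschitz constant at most $2+4d\sqrt{3n}\le\gamma$. Let $H=Y$ be the closed ball of radius $\gamma T$ about $0$, which contains the iterates by (5). Since $\ell(0,y)=\gamma^2T$, we have $0\le\ell\le2\gamma^2T$ there. To regard $\ell$ as a function on $Y\times Y$, identify the labels with $n$ points of $Y$ and treat every other point as label $1$.

The affine pieces of $\ell$ have finitely many slopes, which do not depend on the offsets. The points reachable in at most $T$ iterations with these slopes therefore form a finite set that does not depend on the offsets. Choose the offsets so that, on this set, no $s_V$ vanishes and the maximum defining $h$ has no ties in any block. The outer maximum in (10) will also be uniquely attained along the runs considered below, so every gradient they use exists.

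**Step 3: Adam records the sample.** As long as all $s_V(w)$ are negative, the blocks stay at zero and the sample gradients are $-e_y$. In each such iteration, every $w_i$ increases by an amount in $[0,1]$. If $i$ occurs in the current mini-batch, the increase is at least $(1-\beta_1)/4>\mu$. Labels not yet seen keep $w_i=0$.

Consequently, after $t$ such iterations, $s_V(w)$ is uniquely maximized by the set of labels seen so far, and its numerator lies between $\mu t-n-\tau$ and $nt-\tau$. The first time $t_0$ at which it is positive satisfies
$$\sqrt T/n\le t_0\le(\sqrt T+n+1)/\mu+1.$$
For large $T$ we have $t_0\le(T-1)/2$. Also, with probability greater than $1/2$, every mini-batch appears among the first $\lceil\sqrt T/n\rceil$ selections. On this event, the maximizer at time $t_0$ is the set $U$ of all labels in $S$.

**Step 4: Adam overfits.** We show by induction that, for $t_0\le t\le T$:

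- the blocks in $C_U$ equal a common vector $u$ with $\sum_ju_j\ge2(t-t_0)$, the other blocks are zero, and $\|w\|_\infty\le t$;
- for $y\in U$, the outer maximum in (10) is attained only by $\Phi_U$.

Both statements hold at $t_0$. Suppose they hold up to time $t-1$. Then $g_t$ equals the same vector $2d\,e_j-\mathbf 1$ on all blocks in $C_U$, vanishes on the other blocks, and has entries in $[-1,1]$ on $w$. Step 1 gives the first statement at time $t$. In particular $h(u)\ge1$, so for $y\in U$ and $V\ne U$,
$$\Phi_U\ge3n\,h(u)-1>2n\,h(u)+1\ge\max\{0,\Phi_V\}.$$
This is the second statement.

At time $T$ we have $h(u)\ge2(T-t_0)-1\ge T$. The maximum in (10) equals $s_U(w)+3n\,h(u)$ for every $y\in U$, and is at least $s_U(w)+6n\,h(u)$ for every $y\notin U$. A fresh label lies outside $U$ with probability at least $1/2$, because $|U|\le n/2$. Finally, $|w_y|\le T$ for all $y$. Therefore
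$$E(f_{B_S,R})\ge\tfrac32nT-2T\ge nT.\qquad∎$$
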